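# Maximal Matching in Regular Graphs Takes $\Theta(\sqrt{\log n})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the randomized complexity of maximal matching on regular graphs in the message passing model with unbounded messages. In every regular graph with $n$ nodes, a maximal matching can be computed in $O(\sqrt{\log n})$ rounds with high probability. This matches the lower bound of Khoury and Schild and improves quadratically on the classical $O(\log n)$ bound. More generally, $O(\sqrt{\log n}+\log(\Delta-\delta+1))$ rounds suffice if all degrees lie in a known range $[\delta,\Delta]$.

Both results follow from a rounding theorem for arbitrary graphs. Given a fractional matching with edge weights at most $\tau$, we compute in $O(k)$ rounds a matching such that, with high probability, every node $x$ has at most $n^{1/k}(1+\tau\deg(x))\log^{O(1)}n$ neighbors that were saturated and are left unmatched.

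## 1 Introduction

A distributed algorithm for maximal matching faces two obstacles. The nodes must find out which parts of the network compete for the same partners, and they must break the symmetry between choices that look equally good. The first obstacle is already present in the fractional problem, while the second comes from integrality. This paper determines the cost of the second obstacle on regular graphs, where the first is absent.

We work in the synchronous *message passing* (LOCAL) model, in which the input graph is also the network and time is measured in communication rounds. A matching is *maximal* if every edge has a matched endpoint. The algorithm of Israeli and Itai [9] finds one in $O(\log n)$ rounds.

Kuhn, Moscibroda, and Wattenhofer [13] showed that the first obstacle alone costs $\Omega(\sqrt{\log n/\log\log n})$ rounds in general graphs. They also noted that regular graphs admit constant-time approximations, whereas symmetry breaking appeared to make maximal matching a logarithmic-time problem. In a $\Delta$-regular graph the fractional problem is trivial, since weight $1/\Delta$ on every edge is optimal. Khoury and Schild [11] proved that maximal matching nevertheless needs $\Omega(\sqrt{\log n})$ rounds on such graphs. This leaves open whether symmetry breaking on its own costs $\sqrt{\log n}$ rounds, $\log n$ rounds, or something in between.

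We show that the lower bound is tight: a randomized algorithm computes a maximal matching in every regular graph in $O(\sqrt{\log n})$ rounds. The same bound holds whenever the nodes of maximum degree cover all edges and this degree is known, for instance in biregular bipartite graphs. No assumption on girth, arboricity, or expansion is needed.

The main step is an accurate local rounding procedure. Rounding with independent random choices produces fluctuations of order $\sqrt\Delta$ in a neighborhood of size $\Delta$. The graph that remains is irregular, so the procedure cannot simply be repeated. Our procedure takes $O(k)$ rounds and leaves only $n^{1/k}\log^{O(1)}n$ unmatched nodes in each neighborhood of a regular graph, however large $\Delta$ is. It combines a network decomposition with vector balancing from discrepancy theory.

As a second consequence, all but an $\varepsilon$-fraction of the nodes of a $\Delta$-regular graph can be matched in $O(\log n/\log(\varepsilon\Delta))$ rounds, provided that $\varepsilon\Delta$ exceeds a fixed power of $\log n$.

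Section 2 reviews earlier work, and Section 3 fixes the model and lists the tools we cite. Section 4 proves the rounding theorem. Section 5 applies it, and Section 6 concludes.

## 2 Related Work

Barenboim, Elkin, Pettie, and Schneider [4] compute a maximal matching in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds; see also [8]. For graphs of arboricity $a$ they need $O(\log a+\sqrt{\log n})$ rounds. On regular graphs of degree $n^{\Omega(1)}$, both bounds are $\Theta(\log n)$. We know of no earlier $O(\log^{1-c}n)$ bound, with constant $c>0$, for all regular graphs.

The lower bound of [13, 14] uses highly irregular graphs and applies even to approximations. The bound $\Omega(\min\{\log\Delta,\log_\Delta n\})$ of [11] uses regular graphs of large girth. Balliu, d'Amore, and Olivetti [2] extended it to regular graphs with a given bipartition. For maximal independent sets in general graphs, Khoury and Schild [12] have ruled out truly sublogarithmic algorithms.

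Khoury, Purohit, Schild, and Wang [10] studied approximate matching in regular graphs. They obtain a $(1+\varepsilon)$-approximation in $O(\log(1/\varepsilon))$ rounds when $\Delta$ is at least a sufficiently large polynomial in $1/\varepsilon$. We need accuracy close to $1/\Delta$, in far fewer than $\log\Delta$ rounds.

Clusters of radius $k$ at a loss of $n^{1/k}$ go back to Linial and Saks [15] and were applied to linear programs in [13]. We use the exponential shifts of [16, 17]. The closest algorithmic work is by Davies-Peck [6]. He exploits the fact that a node is adjacent to few clusters to obtain $(2+\varepsilon)$-approximations of matching and vertex cover in general graphs in $O(\log n/\log^2\log n)$ rounds, for constant $\varepsilon$.

We borrow three further ideas. Distributing nodes at random among solvers is familiar from parallel matching algorithms [5]. Moving mass between two options at a time is the idea of pipage rounding [1]. Our weight corrections are linearized steps of Sinkhorn's matrix scaling [19].

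## 3 Model

The network is a simple graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. Nodes have unique identifiers and private random bits. They know $n$, $\Delta$, and the parameters of the statement in question. Message size and local computation are unrestricted.

We assume that $n$ is large. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-c}$, where $c$ is any constant fixed in advance. We take union bounds over polynomially many such events without comment. Norms are Euclidean.

For edge weights $y\ge0$, the *load* of a node is $y(v)=\sum_u y_{uv}$, and we write $y(v,A)=\sum_{u\in A}y_{uv}$. The weights form a *fractional matching* if all loads are at most 1. A fractional matching is *$\tau$-spread* if all its weights are at most $\tau$. A node is *$\tau$-tight* if its load is at least $1-\tau$. A $\tau$-spread fractional matching in which every node is $\tau$-tight is called *$\tau$-regular*.

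We use three known results.

**Fact 3.1** (Gram–Schmidt walk [3]). *Let $a_1,\dots,a_m$ be vectors of norm at most 1, and let $\bar s\in[-1,1]^m$. There is a random $s\in\{-1,1\}^m$ such that $Y=\sum_i(s_i-\bar s_i)a_i$ satisfies $\mathrm E[e^{\langle t,Y\rangle}]\le e^{20\|t\|^2}$ for every vector $t$.*

**Fact 3.2** (Dependent rounding [7]). *Weights in $[0,1]$ on the edges of a bipartite graph can be rounded at random to $\{0,1\}$ so that every edge keeps its expectation and every integral load is preserved. Moreover, for any set of edges at a common node and any $b\in\{0,1\}$, the probability that all are rounded to $b$ is at most the product of the individual probabilities.*

A sum $X$ of indicators with this product property satisfies the Chernoff upper tail bound [18]. In particular, $X=O(\mathrm E[X]+\log n)$ w.h.p.

**Fact 3.3** [4]. *In a graph with at most $n$ nodes and a known bound $a$ on the arboricity, a maximal matching can be computed w.h.p. in $O(\log a+\sqrt{\log n})$ rounds.*

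## 4 Local Rounding

### 4.1 Overview

This section proves the following theorem.

**Theorem 4.1.** *There is a constant $c_0$ with the following property. Let $k\ge1$ be an integer, let $0<\tau\le1$, and let a $\tau$-spread fractional matching of an arbitrary graph be given. In $O(k)$ rounds one can compute a matching such that, w.h.p., every node $x$ has at most*
$$n^{1/k}(\log n)^{c_0}\,\bigl(1+\tau\deg(x)\bigr)$$
*neighbors that are $\tau$-tight and unmatched.*

We first make the fractional matching bipartite. We then divide the left nodes into groups of small diameter and assign every right node to one group. Finally, each group computes a matching on its own.

Random choices disturb the loads, typically by about $\sqrt\tau$. A node can remove its error by rescaling its edges, which passes the error on to its neighbors. Each neighbor then receives an average of about $1/\tau$ errors. If these errors were uncorrelated, the average would have size $\tau$, which is the accuracy we need.

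Independent choices do not give uncorrelated errors, because nodes with similar neighborhoods have similar errors. We therefore let each cluster coordinate its choices by Fact 3.1, so that the errors are small in every fixed direction.

Two reductions simplify the setting. First, we may assume $\tau\ge1/n$. Raising $\tau$ to $1/n$ only adds tight nodes and changes the bound by a factor of at most 2.

Second, we may assume that $y$ is $\tau$-regular. Take $m=\lceil1/\tau\rceil+1$ copies of $G$ and $y$. For every node $v$ that is not $\tau$-tight, join its copies by a clique with edge weights $(1-y(v))/(m-1)$. The result is $\tau$-regular, has at most $n(n+1)$ nodes, and can be simulated on $G$ without delay. Each value $\tau\deg(x)$ grows by at most 2. Tight nodes receive no new edges, so restricting the output to the first copy proves the theorem for $G$, after adjusting $k$ and $c_0$.

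### 4.2 Clusters and Balanced Choices

**Lemma 4.2** [16, 17]. *In $O(k)$ rounds, $V$ can be partitioned into clusters such that w.h.p. every cluster lies within distance $O(k)$ of its leader, and every ball of radius 2 meets at most $D=\Theta(n^{1/k}\log n)$ clusters.*

*Proof.* See Appendix A.1. □

We fix such a partition and write $X\lesssim Y$ for $X\le D^{O(1)}Y$, with an absolute constant in the exponent. It suffices to show that each $x$ has $\lesssim1+\tau\deg(x)$ unmatched neighbors, since we can then replace $k$ by a constant multiple.

If $\tau\ge D^{-c_1}$ for a constant $c_1$, the empty matching has this property. We therefore assume $\tau<D^{-c_1}$. We choose $c_1$ so large that every quantity below that is $\lesssim\sqrt\tau$ is smaller than any constant we need.

Suppose that some nodes $v$ hold probability distributions $x_v$ on finite sets of *options*. Each option $o$ of $v$ carries a fixed vector $a_{v,o}$ of norm at most $\alpha$. Every coordinate of these vectors is attached to a node, and $a_{v,o}$ uses only coordinates attached within distance 2 of $v$. The *state* is
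$$\Phi=\sum_{v,o}x_{v,o}\,a_{v,o}.$$

In a *merge step*, some nodes each name two of their options of positive mass and move the combined mass to one of the two. A superscript $+$ denotes a value after the step.

**Lemma 4.3.** *The clusters can perform a merge step without communicating with each other such that, for every vector $t$ determined before the step, w.h.p.*
$$|\langle t,\Phi^+-\Phi\rangle|=O\bigl(\alpha\sqrt{D\log n}\bigr)\,\|t\|.$$

*Proof.* Suppose $v$ names $o$ and $o'$, of combined mass $m_v$. Put $\bar s_v=(x_{v,o}-x_{v,o'})/m_v$. Let $s_v=1$ if the mass goes to $o$, and $s_v=-1$ otherwise. Then $v$ changes $\Phi$ by
$$(s_v-\bar s_v)\cdot\tfrac{m_v}{2}(a_{v,o}-a_{v,o'}),$$
where the vector factor has norm at most $\alpha$. Each cluster independently draws the signs of its nodes by Fact 3.1.

Let $t_C$ be the restriction of $t$ to the coordinates used by cluster $C$. Each coordinate is used by at most $D$ clusters. Conditioned on all earlier events,
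$$\mathrm E\bigl[e^{\langle t,\Phi^+-\Phi\rangle}\bigr]\le\prod_C e^{20\alpha^2\|t_C\|^2}\le e^{20\alpha^2D\|t\|^2}.$$
This holds for all multiples of $t$, so Markov's inequality gives the claim. □

A *balanced choice* is a sequence of merge steps after which each participating node has a single option. Each leader collects the distributions and vectors once, performs all steps, and reports the result. A balanced choice thus takes $O(k)$ rounds, whatever the number of steps. The *test vectors* $t$ occur only in the analysis, and they may depend on earlier steps in all clusters.

### 4.3 Reduction to Bipartite Graphs

**Lemma 4.4.** *From a $\tau$-regular fractional matching one can compute, w.h.p. in $O(k)$ rounds, a partition $V=L\cup R$ and a $\tau'$-regular fractional matching supported on edges between $L$ and $R$, where $\tau\le\tau'\lesssim\tau$.*

*Proof.* Each node draws $b=\Theta(\log n)$ random bits. An index $j$ *cuts* an edge if its endpoints differ in bit $j$. W.h.p. every edge is cut by some index. By Hoeffding's inequality, w.h.p. every index cuts edges of total weight at least $1/4$ at every node.

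Divide the weight of each edge equally among the indices that cut it. This gives $y=\sum_jy^j$, where each $y^j$ is bipartite. The options of $v$ are the indices $j$, with initial masses
$$\kappa_{v,j}=y^j(v)/y(v)\ge1/(4b).$$

For each $j$, in terms of the current masses $x_{v,j}$, define
$$P(v,u)=\frac{y^j_{uv}}{\kappa_{v,j}},\qquad \rho_u=\frac{x_{u,j}}{\kappa_{u,j}},\qquad e=P(\rho-\mathbf 1).$$
We suppress $j$ in this notation. The entries of $P$ are at most $4b\tau$, row $v$ sums to $y(v)$, and every column sums to at most $4b$. Hence all rows and columns have norm $\lesssim\sqrt\tau$. Also $0\le\rho_u\le4b$.

We use two blocks of coordinates for each $j$. Option $j$ of $u$ carries the $u$-th unit vector in the first block and $\tau^{-1/2}$ times column $u$ of $P$ in the second, both divided by $\kappa_{u,j}$. These vectors have norm $\lesssim1$. By Lemma 4.3, each merge step satisfies w.h.p.
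$$|\langle t,\rho^+-\rho\rangle|\lesssim\|t\|,\qquad |\langle t,e^+-e\rangle|\lesssim\sqrt\tau\,\|t\|. \tag{1}$$

We perform one merge step for every pair $j<j'$ and each of the four values of bits $j$ and $j'$. The participants are the nodes that have these bit values and positive mass on both options. A mass that is zero stays zero, so in the end each node has a single option. There are at most $2b^2$ steps. In each of them, and for each $j$, the vector $\rho$ changes on only one side of the $j$-th bipartition.

Initially $e=0$. Testing (1) with unit vectors gives $|e_v|\lesssim\sqrt\tau$ at all times. Now consider
$$Z_v=\sum_uP(v,u)\,\rho_u\,e_u,$$
which is also initially zero. In a step, one of two cases occurs.

- If $\rho$ changes on the side opposite to $v$, the factors $e_u$ in the sum stay fixed. We apply the first bound in (1) with $t_u=P(v,u)e_u$, which has norm $\lesssim\tau$.
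- If $\rho$ changes on the side of $v$, the factors $\rho_u$ stay fixed. We apply the second bound with $t_u=P(v,u)\rho_u$, which has norm $\lesssim\sqrt\tau$.

In both cases $Z_v$ changes by $\lesssim\tau$. Hence $|Z_v|\lesssim\tau$ at the end.

If $u$ and $v$ both chose $j$, give the edge $uv$ the weight
$$y^j_{uv}\,\rho_u\rho_v\,(1-e_u-e_v).$$
Give all other edges weight zero. The weights are nonnegative and $\lesssim\tau$. A node $v$ that chose $j$ has $\rho_v=1/\kappa_{v,j}$, so its load is
$$\sum_uP(v,u)\rho_u(1-e_u-e_v)=(y(v)+e_v)(1-e_v)-Z_v .$$
This equals $y(v)+(1-y(v))e_v-e_v^2-Z_v$, which differs from 1 by $\lesssim\tau$. Dividing all weights by a common factor $1+D^{O(1)}\tau$ gives a $\tau'$-regular fractional matching.

Finally, put a node in $L$ if the bit at its chosen index is 0, and in $R$ otherwise. □

For Sections 4.4–4.6 we rename the new weights $y$ and the new parameter $\tau$. The letter $u$ denotes a left node and $w$ a right node.

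### 4.4 The Groups

A left node can pass an error to other left nodes only through right neighbors that it shares with them. If it shares few of its neighbors, then it can afford to borrow one of them instead. The groups quantify this alternative.

Each cluster will be divided into $O(\log n)$ groups. Thus every neighborhood meets at most $Q=O(D\log n)$ groups.

By Lemma 4.3 there is a number $B=O(Q\sqrt{D\log n})$ with the following property. If each node has at most $Q+1$ options and all vectors have norm at most 20, then a balanced choice of $Q$ steps changes $\langle t,\Phi\rangle$ by at most $B\|t\|$ w.h.p., for any $t$ fixed beforehand. We set
$$\Gamma=c_2B^2$$
for a sufficiently large constant $c_2$. Neither $Q$ nor $B$ depends on $\Gamma$, and $Q,B,\Gamma\lesssim1$.

Split the left nodes of each cluster independently and uniformly into four *parts*. By Hoeffding's inequality, w.h.p. $y(w,A)\le1/3$ for every $w$ and every part $A$.

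**Definition 4.1.** A set $A\subseteq L$ is a *$\lambda$-core* if each $u\in A$ has weight at least $1/4$ on edges $uw$ with $y(w,A)\ge\lambda$.

A union of $\lambda$-cores is a $\lambda$-core. In each part we go through $\lambda=1/2,1/4,\dots$ and proceed as follows.

- While $\lambda>\Gamma\tau$, we remove the largest $\lambda$-core from the remaining nodes and call it a *core group*.
- At the first $\lambda\le\Gamma\tau$, all remaining nodes form the *last group*.

For a group $S$, let $\lambda_S$ be the value at which it was formed, and put
$$\mu_S=\tau/\lambda_S,\qquad \theta_S=\min\{1,\Gamma\mu_S\}.$$
Last groups have $\theta_S=1$. Every group satisfies
$$2\tau\le\mu_S\le2\theta_S/\Gamma,\qquad \theta_S\lambda_S\le\Gamma\tau. \tag{2}$$

**Lemma 4.5.** *In each group $S$ one can mark some incident edges as* spare *so that each $u\in S$ has spare weight at least $2/3$, and each $w$ has spare weight less than $2\lambda_S$ towards $S$.*

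*Proof.* The group contains no nonempty $2\lambda_S$-core. For $\lambda_S=1/2$ this follows from $y(w,S)\le1/3$. For smaller $\lambda_S$, such a core would have been removed in the preceding step.

Start with $A=S$. While $A$ is nonempty, some $u\in A$ has weight at least $1-\tau-1/4\ge2/3$ on edges $uw$ with $y(w,A)<2\lambda_S$. Mark these edges and delete $u$ from $A$.

When the first edge at $w$ is marked, we have $y(w,A)<2\lambda_S$. That edge and all edges marked later at $w$ end in this set $A$. □

We now lower the weights to make room for errors:

1. Multiply the weight of every spare edge of $S$ by $1-\theta_S/2$.
2. Whenever $y(w,S)<\Gamma\tau$, set aside all remaining weight between $w$ and $S$.

Let $z$ be the weights set aside in step 2, and let $f$ be the weights that remain. For $u\in S$, Lemma 4.5 and $\tau\le\theta_S/2$ give
$$1-\theta_S\le f(u)+z(u)\le1-\theta_S/3. \tag{3}$$
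In each of the two steps, a right node loses at most $\Gamma\tau$ per adjacent group. Therefore
$$f(w)\ge1-3Q\Gamma\tau\ge0.9. \tag{4}$$
Moreover, $f(w,S)$ is either zero or at least $\Gamma\tau/2$.

Call a pair $(w,S)$ *heavy* if $S$ is a core group and $y(w,S)\ge\lambda_S$. Step 2 does not affect heavy pairs, so they satisfy $f(w,S)\ge\lambda_S/2$. Every node of a core group has $f$-weight at least $1/8$ on edges that belong to heavy pairs.

The leaders compute the groups and the weights $f$ and $z$ in $O(k)$ rounds.

### 4.5 Assigning the Right Nodes

**Lemma 4.6.** *W.h.p., in $O(k)$ rounds, one can assign each right node to an adjacent group and compute for each group $S$ a fractional matching $y^S$ between $S$ and $R$ in which*

1. *every $u\in S$ has load exactly 1;*
2. *every $w$ assigned to $S$ has load $f(w)$;*
3. *every other $w$ has load at most $17\Gamma\tau$.*

*Proof.* Let $q(w,S)=f(w,S)/f(w)$. If this is positive, define a vector $p_{w,S}$ by $p_{w,S}(u)=f_{uw}/q(w,S)$ for $u\in S$, and zero elsewhere. These are the initial edge weights of $w$ if it is assigned to $S$. We have
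$$\sum_wq(w,S)\,p_{w,S}(u)=f(u)\qquad(u\in S).$$
The entries of $p_{w,S}$ sum to $f(w)$ and are at most $2/\Gamma$. If $(w,S)$ is heavy, they are at most $2\mu_S$.

We use two balanced choices. The first gives each core group a reserve of right nodes, whose edges will later carry the corrections.

*First choice.* For every heavy pair $(w,S)$, node $w$ has the option "join $S$", with mass $q(w,S)/2$. The remaining mass, at least $1/2$, belongs to the option "wait".

We associate a distribution $\pi$ on groups with each option. For "join $S$" it is concentrated on $S$. For "wait" it is the distribution $q'(w,\cdot)$ that makes the average of $\pi$ over the options equal to $q(w,\cdot)$. Note that $q'\le2q$.

The vector of an option has three blocks:

- the distribution $\pi$, in coordinates $(w,S)$ attached to $w$;
- the load vector $\sum_S\pi(S)p_{w,S}$, with each coordinate $u\in S$ divided by $\sqrt{\mu_S}$;
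- a copy of the second block for a join option, and zero for the wait option.

For a join option, the second block has squared norm at most 2. For the wait option, the load vector has entries at most $2f_{uw}\le2\tau$ and sum at most 1. By (2), its squared norm after scaling is at most 1.

Let $R_S$ be the set of nodes that join $S$, and let $e'$ be the change in the total load vector. For $u$ in a core group $S$, put
$$r(u)=\sum_{w\in R_S}p_{w,S}(u),\qquad \bar r(u)=\tfrac12\sum_{w:\,(w,S)\text{ heavy}}f_{uw}\in[\tfrac1{16},\tfrac12].$$
The second and third blocks give, for $t$ supported on $S$ and fixed beforehand,
$$|\langle t,e'\rangle|\le B\sqrt{\mu_S}\,\|t\|,\qquad |r(u)-\bar r(u)|\le B\sqrt{\mu_S}. \tag{5}$$
Since $B\sqrt{\mu_S}\le\sqrt{2/c_2}$, we obtain $1/20\le r(u)\le1$.

For each core group, define a linear map $H_S$ from vectors on $S$ to vectors on $R_S$ by
$$(H_Sg)_w=\frac1{f(w)}\sum_{u\in S}p_{w,S}(u)\,\frac{g_u}{r(u)}.$$
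Each column of $H_S$ has nonnegative entries of size at most $80\mu_S$ and sum at most 2. Its norm is thus at most $\sqrt{160\mu_S}$. The same bound holds for $H_Sp_{w,S}$, since the entries of $p_{w,S}$ are nonnegative and sum to at most 1.

*Second choice.* Each waiting node $w$ now has the groups $S$ as options, with masses $q'(w,S)$. The vector of option $S$ again has three blocks:

- the unit vector at $(w,S)$;
- the vector $\sqrt\Gamma\,p_{w,S}$;
- the vector $\mu_S^{-1/2}H_Sp_{w,S}$, if $S$ is a core group.

The squared norm is at most $1+2+160$. All nonzero coordinates are attached within distance 2 of $w$, and $w$ can learn them in $O(1)$ rounds.

Let $e''$ be the change in the total load vector caused by this choice. For every $t$ determined before the second choice,
$$|e''_u|\le B/\sqrt\Gamma,\qquad |\langle t,H_Se''\rangle|\le B\sqrt{\mu_S}\,\|t\|. \tag{6}$$

Every right node is now assigned. With the weights $p_{w,S}$, a left node $u$ has load $f(u)+e_u$, where $e=e'+e''$. By (5) and (6), $|e_u|\le3/\sqrt{c_2}$. In a last group this is at most $1/3=\theta_S/3$. We next achieve the bound $\theta_S/3$ in core groups.

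*Correction.* Fix a core group $S$ and let $\psi=H_Se$. For $w\in R_S$, replace the weight $p_{w,S}(u)$ by
$$p_{w,S}(u)\Bigl(1-\frac{e_u}{r(u)}+\psi_w\Bigr).$$
These weights are nonnegative for large $c_2$, because $\psi_w$ is an average of values $e_u/r(u)$. By the definition of $\psi_w$, the load of $w$ does not change. The load of $u$ becomes
$$f(u)+\sum_{w\in R_S}p_{w,S}(u)\,\psi_w . \tag{7}$$
We bound the contributions of $e'$ and $e''$ to this sum separately.

For $e'$, replace $r$ by $\bar r$ in the formula for $(H_Se')_w$. By (5), this changes the value by $O(B^2\mu_S)$. The resulting expression is $\langle t,e'\rangle$ with $t_u=p_{w,S}(u)/(f(w)\bar r(u))$. For each heavy pair, this vector is fixed before the first choice and has norm $O(\sqrt{\mu_S})$. Hence $|(H_Se')_w|=O(B^2\mu_S)$. As $r(u)\le1$, the contribution to (7) is also $O(B^2\mu_S)$.

For $e''$, apply (6) with $t_w=p_{w,S}(u)$ for $w\in R_S$. This vector is determined by the first choice, and $\|t\|^2\le2\mu_Sr(u)\le2\mu_S$. The contribution is $O(B\mu_S)$.

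By (2), the total is $O(B^2\theta_S/\Gamma)$, which is at most $\theta_S/3$ for large $c_2$.

*Filling up.* Add the weights $z$ to the fractional matching of each group $S$. They involve only right nodes not assigned to $S$, and they give each such node a load of at most $\Gamma\tau$. By (3), every $u\in S$ now has a load between $1-2\theta_S$ and 1.

Consider the spare edges $uw$ for which $w$ is not assigned to $S$. We have $q(w,S)\le(1/3)/0.9<0.4$. Under the initial distributions $q$, the expected $y$-weight of these edges at $u$ is therefore at least $0.6\cdot2/3=0.4$.

Test the first block of both choices with $t_{(w,S)}=y_{uw}$ on the spare edges at $u$. Since $\|t\|\le\sqrt\tau$, the actual weight is at least $0.4-2B\sqrt\tau\ge1/4$.

Distribute the missing load of $u$ over these edges in proportion to $y$. An edge $uw$ receives at most $8\theta_Sy_{uw}$. By Lemma 4.5 and (2), a right node receives at most $16\theta_S\lambda_S\le16\Gamma\tau$. All three properties follow. □

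### 4.6 Analysis

*Proof of Theorem 4.1.* Fix a successful outcome of Lemmas 4.4 and 4.6. Each group $S$ independently rounds $y^S$ as follows. It adds a dummy left node whose edges raise the load of every adjacent right node to 1. It applies Fact 3.2 and then deletes the dummy.

The result is a matching $M_S$ that covers all of $S$. A right node is covered with probability equal to its load in $y^S$. The events that right nodes are covered have the product property of Fact 3.2, and so do their complements, because they are determined by edges at the dummy.

We say that $S$ *borrows* $w$ if $M_S$ covers $w$ although $w$ is not assigned to $S$. The algorithm outputs each edge $uw\in M_S$ unless a group other than $S$ borrows $w$. Of any two groups that cover $w$, at least one borrows it. Hence the output is a matching.

Let $\eta=17Q\Gamma\tau$. For any fixed $T\subseteq R$, the expected number of pairs $(S,w)$ such that $S$ borrows $w\in T$ is at most $\eta|T|$. W.h.p. the number of such pairs is therefore
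$$O(\eta|T|+\log n). \tag{8}$$

Let $N$ be the neighborhood of a node $x$ in the whole graph. Every unmatched node of $N$ is of one of three kinds.

- *A right node not covered by its own group.* By (4), each right node has probability at most $\eta$ of this. W.h.p. there are $O(\eta|N|+\log n)$ such nodes.
- *A borrowed right node.* The same bound holds by (8).
- *A left node whose partner is borrowed by another group.* Fix a group $S$ that meets $N$, and condition on $M_S$. Let $T$ be the set of partners of $N\cap S$. The other groups round independently of $M_S$, so (8) applies to their borrowings from $T$. Summing over the at most $Q$ groups that meet $N$ gives $O(\eta|N|+Q\log n)$.

Thus $x$ has $\lesssim1+\tau\deg(x)$ unmatched neighbors. Lemma 4.4 increased $\tau$ by a factor $\lesssim1$, so the bound also holds for the original $\tau$.

The algorithm uses one clustering and a constant number of exchanges between neighbors or with cluster leaders. It therefore takes $O(k)$ rounds. □

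## 5 Fast Maximal Matching

**Theorem 5.1.** *Suppose we are given a $\tau$-spread fractional matching in which every edge of the graph has a $\tau$-tight endpoint. Then a maximal matching can be computed w.h.p. in $O(\sqrt{\log n}+\log(1+\tau\Delta))$ rounds.*

*Proof.* Apply Theorem 4.1 with $k=\lceil\sqrt{\log n}\rceil$. In the graph induced by the unmatched nodes, orient every edge towards a tight endpoint. All out-degrees are at most
$$a=2^{O(\sqrt{\log n})}(1+\tau\Delta),$$
so this graph has arboricity $O(a)$. Fact 3.3 gives a maximal matching of it in the stated time. The union of the two matchings is maximal in $G$. □

**Theorem 5.2.** *Let $0\le g<\Delta$ be known, and suppose that every edge has an endpoint of degree at least $\Delta-g$. Then a maximal matching can be computed w.h.p. in $O(\sqrt{\log n}+\log(g+1))$ rounds.*

*Proof.* Give every edge weight $1/\Delta$ and apply Theorem 5.1 with $\tau=(g+1)/\Delta$. □

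For graphs of minimum degree $\delta\ge1$ we can take $g=\Delta-\delta$. For regular graphs and biregular bipartite graphs we can take $g=0$.

**Corollary 5.3.** *The worst-case randomized complexity of maximal matching on regular graphs with $n$ nodes is $\Theta(\sqrt{\log n})$ rounds.*

*Proof.* The upper bound is Theorem 5.2. By [11] and [2, Theorem 2.13], every randomized algorithm that succeeds w.h.p. needs $\Omega(\sqrt{\log n})$ rounds on regular graphs of a suitable degree, even if the graphs are bipartite and the bipartition is given. □

**Theorem 5.4.** *Let $0<\varepsilon<1$ and $\varepsilon\Delta\ge4(\log n)^{2c_0}$. In a $\Delta$-regular graph, a matching that covers at least $(1-\varepsilon)n$ nodes can be computed w.h.p. in $O(\log n/\log(\varepsilon\Delta))$ rounds.*

*Proof.* Apply Theorem 4.1 to the uniform weights, with $\tau=1/\Delta$ and $k=\lceil2\log n/\log(\varepsilon\Delta)\rceil$. Every node has at most $2n^{1/k}(\log n)^{c_0}\le\varepsilon\Delta$ unmatched neighbors. Summing over all nodes counts each unmatched node exactly $\Delta$ times. □

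**Remark 1:** The exponent $1/k$ in Theorem 4.1 is optimal up to a constant factor when $k$ is at most a small multiple of $\sqrt{\log n}$. By [2, Section 2.5], leaving an expected fraction $\varepsilon$ of the nodes unmatched in $\Delta$-regular graphs requires $\Omega(\min\{\log(1/\varepsilon),\log_\Delta n\})$ rounds. Take $\Delta=n^{c/k}$ for a small constant $c$. After $O(k)$ rounds, an average node then has at least $\Delta2^{-O(k)}=n^{\Omega(1/k)}$ unmatched neighbors in expectation.

**Remark 2:** The condition on $\varepsilon$ in Theorem 5.4 is necessary up to the polylogarithmic factor. For even $\Delta$, every matching of a disjoint union of cliques $K_{\Delta+1}$ misses at least a $1/(\Delta+1)$-fraction of the nodes.

## 6 Conclusions

On regular graphs the fractional matching problem needs no communication, and symmetry breaking costs $\Theta(\sqrt{\log n})$ rounds. The large-girth graphs of the known lower bound are therefore, up to a constant factor, the hardest regular instances.

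Our algorithm is randomized and uses large messages. It gives no improvement for graphs with arbitrary degrees, where a suitable fractional matching must first be found. For these graphs, the complexity of even a constant-factor approximation remains between $\Omega(\sqrt{\log n/\log\log n})$ [13] and $O(\log n/\log^2\log n)$ [6].

## A Appendix

### A.1 Proof of Lemma 4.2

We include the argument of [16, 17] with our parameters. Every node $\ell$ draws an independent exponential variable $\sigma_\ell$ of rate $\beta=\ln n/(4k)$. A node $v$ joins the leader $\ell$ that maximizes the score $\sigma_\ell-d(\ell,v)$, where $d$ is the distance in $G$.

The maximum score is nonnegative, and w.h.p. all $\sigma_\ell$ are $O(k)$. Thus every node finds its leader within distance $O(k)$.

Fix $v$. A score changes by at most 1 along an edge. If the cluster of $\ell$ meets the ball of radius 2 around $v$, then the score of $\ell$ at $v$ is within 4 of the maximum. So if more than $D$ clusters meet the ball, each of the $D$ largest scores at $v$ exceeds the $(D+1)$-st largest by at most 4.

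Condition on the $(D+1)$-st largest score and on the set of nodes with larger scores. By memorylessness, each of these $D$ scores independently exceeds it by more than 4 with probability at least $e^{-4\beta}=n^{-1/k}$. The probability that none does is at most $(1-n^{-1/k})^D$. For $D=\lceil c\,n^{1/k}\ln n\rceil$ this is at most $n^{-c}$. A union bound over $v$ completes the proof. □
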